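\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage,algorithm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gold}{G_{\mathrm{old}}}
\newcommand{\Gnew}{G_{\mathrm{new}}}
\newcommand{\Vold}{V_{\mathrm{old}}}
\newcommand{\Vnew}{V_{\mathrm{new}}}
\newcommand{\Mold}{M_{\mathrm{old}}}
\newcommand{\Mnew}{M_{\mathrm{new}}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\IN}{\textsf{in}}
\newcommand{\OUT}{\textsf{out}}

\title{Dynamic Distributed MIS under Simultaneous Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Haramaty and Karnin showed that a synchronous network can repair the random greedy maximal independent set (MIS) after one topology change with one adjustment and $O(1)$ rounds, in expectation. Their algorithm uses $O(\min\{\log n,d\})$ expected broadcasts when a node of degree $d$ crashes, and they asked whether several failures can be handled at once.

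We give an algorithm that recovers from \emph{any $k$ simultaneous changes} with at most $k$ adjustments, $O(\log (k+1))$ rounds and $O(k)$ broadcasts, in expectation. The nodes do not know $k$. As in the original model, the adversary is oblivious, each repair ends before further changes occur, and a newly created node costs one additional broadcast per neighbor. In particular, a crash costs \emph{$O(1)$ broadcasts}. For maintaining the greedy MIS of a fixed random order, both the $O(\log(k+1))$ and the $O(k)$ bounds are optimal.

The number of rounds also has an \emph{exponential tail}: it exceeds $t$ with probability $O(k)\cdot e^{-\Omega(t)}$, whatever the size and the degrees of the graph. Hence, in every graph, the probability that a change affects the random greedy MIS at distance $t$ decays exponentially in $t$.
\end{abstract}

\section{Introduction}

Failures in a network often come in groups and without warning. A distributed structure should then be repaired at a cost that depends on the number of failures rather than on the size of the network. The nodes must achieve this although none of them knows how many failures have occurred elsewhere.

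For a maximal independent set (MIS) and a single change, Censor-Hillel, Haramaty and Karnin~\cite{CHK} came close to this goal. They maintain the \emph{random greedy} MIS, in which every node has a random rank and belongs to the MIS exactly when no neighbor of smaller rank does. They prove that one change influences at most one node in expectation. Their main algorithmic result~\cite[Theorem~7]{CHK} repairs the MIS with one adjustment and $O(1)$ rounds in expectation. The expected number of broadcasts is $O(1)$ for most changes. It is $O(d)$ for a new node of degree $d$, which first hears from all of its neighbors, and $O(\min\{\log n,d\})$ for the abrupt deletion of such a node. Handling more than one failure at a time is the first open question in~\cite{CHK}.

In this paper we remove the logarithmic cost of an abrupt deletion, answer the question for any number of changes, and strengthen the bound on the expected number of rounds to an exponential tail bound.

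\subsection{Our Contribution}

A \emph{batch} is a set of simultaneous insertions and abrupt deletions of edges and nodes. The model is defined in Section~\ref{sec:model}.

\begin{thm}\label{thm:main}
There are absolute constants $C,c>0$ and a synchronous algorithm that maintains the random greedy MIS, without knowledge of the batch sizes or of the size of the graph, such that the following holds for every batch of $k\ge 1$ changes chosen by an oblivious adversary.
\begin{enumerate}
\item The expected number of adjustments is at most $k$.
\item The number $T$ of rounds satisfies $\Pr[T>t]\le Cke^{-ct}$ for all $t\ge0$. Hence $\E[T]=O(\log(k+1))$.
\item The expected number of broadcasts is at most $Ck+D$, where $D$ is the sum of the degrees of the newly created nodes.
\end{enumerate}
\end{thm}

For $k=1$ this implies all the bounds of~\cite[Theorem~7]{CHK} and improves two of them. An abrupt node deletion costs $O(1)$ broadcasts, and the $O(1/t)$ tail that Markov's inequality gives for the rounds becomes $O(e^{-ct})$. In contrast, Markov's inequality cannot be improved for the number of adjustments~\cite{CHK}. We do not reduce the term $D$, and our constants are very large.

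\textbf{The Challenge:} The known bounds on the depth of random greedy in general graphs grow with $n$, whereas we need a bound in terms of $k$. The set of influenced nodes is small, but it is selected by the very ranks whose behavior we wish to control. We therefore follow all paths that might still become dependency paths. If there are many such paths of a given length, then most have a large boundary, and a path with a large boundary is soon destroyed by the greedy process. This leads to our main technical result, Theorem~\ref{thm:chains}.

\textbf{Obtaining $O(k)$ Broadcasts:} To keep nodes from changing their states repeatedly, we let them act in order of rank. Such a sweep should start near rank $1/k$, which is unknown. Doubling a guess for $\log k$ takes about $\log\log k$ sweeps, and we cannot afford to redo the repair in each. Our remedy is to let the nodes below the current threshold keep suppressing their neighbors, \emph{even if they have been deleted}. The successive sweeps then aim at sets whose differences sum to $O(k)$ in expectation.

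\textbf{Decay of Influence:} Information travels one hop per round. Thus, with probability at least $1-Cke^{-ct}$, the random greedy MIS is unchanged beyond distance $t$ from the batch (Corollary~\ref{cor:decay}). This is a property of random greedy itself, and it holds in every graph.

\textbf{Matching Lower Bounds:} We use layers of geometrically decreasing size, in the spirit of the depth lower bound of~\cite{FN}. Let $V_0=\{v\}$, let $V_i$ be a clique of size $2^{t-i}$ for $1\le i\le t$, and join consecutive layers completely. For $0\le i<t$, consider the event that the node of smallest rank in $V_i\cup\dots\cup V_t$ lies in $V_i$. These events are independent. The first has probability $2^{-t}$ and the others have probability at least $1/2$, so all hold with probability at least $4^{-t}$. In that case the greedy MIS consists of the first node of every even layer, and after deleting $v$ it consists of the first node of every odd layer. So a node at distance $t$ from $v$ must change its output, which takes at least $t-1$ rounds.

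Hence no algorithm that maintains the greedy MIS of fixed random ranks has a better than exponential tail. Deleting $v$ in each of $k$ disjoint copies shows that such an algorithm needs $\Omega(\log k)$ expected rounds (take $t=\lfloor\log_4k\rfloor$) and $\Omega(k)$ expected broadcasts (take $t=2$).

An algorithm that may maintain any MIS can gain little in rounds. Inserting $k$ nodes into an empty network is the static problem, and Khoury and Schild~\cite{KS} show that $o(\log k/\log\log k)$ rounds do not suffice to solve it with constant probability.

\textbf{History Independence and Clustering:} The repaired set is exactly the random greedy MIS, so the applications in~\cite{CHK} extend to batches. The distribution of the output depends only on the current graph. Assigning each non-MIS node to its MIS neighbor of smallest rank needs no further communication, and gives an expected $3$-approximation for correlation clustering~\cite{ACN}.

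\subsection{Related Work}

\textbf{Batches of changes:} The closest work after~\cite{CHK} is that of Blelloch, Brady, Dhulipala, Fineman and Lo~\cite{BBDFL}. They maintain the random greedy MIS in a parallel setting, with $O(k\log^2n)$ expected work and $\mathrm{polylog}(n)$ depth for $k$ edge changes. They introduce the process with undecided nodes that we use in Section~\ref{sec:chains}, and prove that it affects at most $k$ nodes in expectation. Part~1 of Theorem~\ref{thm:main} rests on their bound. They also process ranks in thin shells to limit repeated work, and trace late changes back along dependency paths. We borrow both ideas. Their shells and their bound on the rounds depend on $n$. What is new here is the bound on dependency paths in terms of $k$ alone, and the algorithm that achieves parts~2 and~3.

\textbf{The depth of random greedy:} Blelloch, Fineman and Shun~\cite{BFS} bound the dependency depth by $O(\log^2n)$, and Fischer and Noever~\cite{FN} prove the tight bound $O(\log n)$. Mitrovi\'c and Sheu~\cite{MS} extend it to the depth of recursive queries. These results hold with high probability in $n$ and concern the whole graph. Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM} bound the expected number of query paths by also following paths that may later become query paths. Our potential function shares this viewpoint, but it must absorb a weight that is exponential in the length of the path.

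\textbf{Distributed dynamic MIS:} Kutten and Peleg~\cite{KP} mend an MIS in $O(\log k)$ rounds after an unknown number $k$ of faults. Thus this round complexity was already known for restoring \emph{some} MIS. We obtain it for the random greedy MIS, together with the bounds on adjustments and broadcasts. Deterministic algorithms with amortized message bounds that depend on the size of the graph appear in~\cite{AOSS,ALS}. Networks that keep changing during the repair are studied in~\cite{BKM,CDKPS}, and we do not address that setting.

\textbf{Sequential dynamic MIS:} The random greedy MIS can be maintained in polylogarithmic expected time per edge change~\cite{BDHSS,CZ,BBDFL}. These algorithms choose centrally which nodes to handle next.

\section{Dynamic Distributed Computations with Batches}\label{sec:model}

We use the synchronous model of~\cite{CHK}. In each round a node may update its state, based on the messages of earlier rounds, and broadcast one message to all of its neighbors. Every node $v$ has an independent uniform \emph{rank} $y(v)\in(0,1)$, and $u$ is \emph{earlier} than $v$ if $y(u)<y(v)$. Like~\cite{CHK}, we treat ranks as real numbers that fit in a message. Our messages contain a rank, a round number and $O(1)$ further bits.

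A batch turns a graph $\Gold$ on $\Vold$ into a graph $\Gnew$ on $\Vnew$. Each of its $k$ changes either inserts or deletes a node with all of its edges, or inserts or deletes an edge between two nodes of $\Vold\cap\Vnew$. Edges of the latter kind are called \emph{changed}. All deletions are \emph{abrupt}: a deleted node or edge carries no further messages. This also covers graceful deletions. A node notices immediately which of its edges have appeared or disappeared.

Before the batch, every node knows the ranks and states of its neighbors. An inserted node is either \emph{unmuted}, in which case it already has this knowledge about its neighbors in $\Vold$, or \emph{newly created}, in which case it does not. The sequence of graphs is independent of the ranks, and a batch occurs only after the previous repair has ended.

The number of \emph{rounds} is the index of the last round in which a node changes its state or broadcasts. The number of \emph{adjustments} is the number of nodes that change their output at any point of the repair. The number of \emph{broadcasts} is the total over all nodes and rounds.

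Let $\Mold$ and $\Mnew$ be the greedy MISs of the two graphs, and let $G=\Gold\cup\Gnew$, with node set $V$. Neighbors are taken in $G$ unless stated otherwise. Let $A$ consist of the inserted nodes, the deleted nodes and the endpoints of the changed edges, so $|A|\le2k$. We will often use that an edge of $G$ which is not changed belongs to each of $\Gold,\Gnew$ that contains both of its endpoints. This applies to every edge with an endpoint outside $A$.

\section{A Bound on Chains of Influence}\label{sec:chains}

This section does not involve communication. We reveal the ranks in increasing order, and say that $v$ \emph{arrives} at time $y(v)$. Given the history up to time $z$, each node that has not arrived does so at rate $1/(1-z)$. The subscript $z-$ denotes the moment just before $z$.

The \emph{drift} of a quantity determined by the history is its derivative between arrivals, plus the sum over all possible arrivals of their rate times the jump they cause. The graph is finite, and our quantities are bounded and smooth between arrivals, so the derivative of the expectation is the expected drift.

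We first recall the process of~\cite{BBDFL}. It is given a set $A_0$ of nodes and a set $X$ of edges of $G$. It starts with the \emph{undecided} nodes $U=A_0$, the \emph{free} nodes $F=V\setminus A_0$, and $I=S=\emptyset$. When a node $w$ arrives:
\begin{itemize}
\item If $w\in U$, it moves to $S$, and its neighbors in $F$ move to $U$.
\item If $w\in F$, it moves to $I$. Each neighbor $v\in F\cup U$ is placed in $U$ if $vw\in X$, and is discarded from $F\cup U$ otherwise.
\item If $w$ has been discarded, nothing happens.
\end{itemize}
We write $U_z,F_z$ for the sets at time $z$, and $I,S$ for the final sets. The first bound below is from~\cite{BBDFL}. We include the argument because we need the exact identity as well.

\begin{lem}\label{lem:mass}
We have $\E[|S|]\le|A_0|+|X|$. If $X=\emptyset$, then $\E[|U_z|]=|A_0|(1-z)$, and the expected number of nodes of $S$ with rank in a given interval of length $\delta$ is $\delta|A_0|$.
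\end{lem}
\begin{proof}
Suppose that $X=\emptyset$. An edge between $U$ and $F$ adds a node to $U$ if its endpoint in $U$ arrives, and removes one if its endpoint in $F$ arrives. These contributions cancel, so the drift of $|U_z|$ is $-|U_z|/(1-z)$. Hence $\E[|U_z|]=|A_0|(1-z)$, and nodes enter $S$ at expected rate $|A_0|$.

In general, consider the sum of the current $|S|$, the current $|U|$, and the number of edges of $X$ with no arrived endpoint. The contributions of edges outside $X$ cancel as before. An edge of $X$ that adds a node to $U$ leaves the third term at the same moment. So the sum has nonpositive drift.
\end{proof}

We use two instances of the process. The \emph{coarse} one has $A_0=A$ and $X=\emptyset$. In the \emph{fine} one, $A_0$ is the set of inserted and deleted nodes and $X$ is the set of changed edges, so $|A_0|+|X|=k$.

\begin{lem}\label{lem:outside}
The following hold in both instances.
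\begin{enumerate}
\item[(a)] A node of $I$ lies in $\Vold\cap\Vnew$ and has no earlier neighbor in $I\cup S$.
\item[(b)] A node outside $I\cup S$ is joined to an earlier node of $I$ by an edge that is not changed.
\item[(c)] $\Mold\setminus S=\Mnew\setminus S=I$.
\end{enumerate}
\end{lem}
\begin{proof}
A node of $I$ is free until it arrives, and an earlier neighbor in $I\cup S$ would have removed it from $F$. This gives (a). A node outside $I\cup S$ was discarded by a node of $I$ through an edge outside $X$. Such an edge is not changed, where in the coarse instance we use $I\cap A=\emptyset$. This gives (b). Part (c) follows from (a) and (b) by induction on the rank.
\end{proof}

Let $\Gr(Z)$ be the greedy MIS of $\Gnew[Z]$. Applying the two lemmas to a batch of node deletions gives, for fixed sets $Z\subseteq Z'\subseteq\Vnew$ and a uniformly random order on $Z'$,
\begin{equation}\label{eq:stable}
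\E\big[|\Gr(Z)\,\triangle\,\Gr(Z')|\big]\le|Z'\setminus Z|.
\end{equation}
From now on the process is the coarse one, unless we say otherwise. The next definition adapts the dependency paths of~\cite{BFS,FN}.

\begin{defn}
An \emph{elimination process} is a decreasing family of sets $R_z\subseteq\Vnew$ of nodes that have not arrived by time $z$. It is determined by the history up to $z$ and changes only at arrivals. Whenever a node of $R$ arrives, all of its $\Gnew$-neighbors leave $R$.

A \emph{chain} is a path $(v_1,\dots,v_\ell)$ in $\Gnew$ with $\ell\ge2$ and increasing ranks, such that $v_1\in S$ and, for every odd $i$, the nodes $v_i$ and $v_{i+1}$ (if it exists) are in $R$ just before $v_i$ arrives.
\end{defn}

Fix the constants
\[
\gamma=\frac1{12e},\qquad \lambda=\frac e\gamma,\qquad K=\lceil e^{\lambda+4}\rceil,\qquad C_0=\pi\lambda^2K .
\]

\begin{thm}\label{thm:chains}
Let $\mu>0$ and $g(z)=K\ln\frac z{1-z}+\mu z$. For every elimination process,
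\[
\E\Bigg[\sum_{\text{chains }(v_1,\dots,v_\ell)}\exp\big(\ell+g(y(v_1))-g(y(v_\ell))\big)\Bigg]\le\frac{C_0|A|}{\sqrt\mu}.
\]
\end{thm}

We call each summand the \emph{weight} of its chain. The theorem says that few chains have many nodes compared to the increase of $g$ along them.

\paragraph{Outline of the proof:} We define \emph{patterns}, which describe the ways in which a chain may still form, and follow their total weight. Claim~\ref{claim:birth} shows that a pattern can only arise from another pattern. A pattern is destroyed when a node on its boundary arrives, so only patterns with a small boundary have positive drift. Lemma~\ref{lem:count} shows that there are few paths with a small boundary, whatever the degrees are, and Claim~\ref{claim:sums} applies this to patterns. The result is a pair of differential inequalities, which we solve.

\medskip
Call a path $(v_1,\dots,v_\ell)$, with $\ell\ge1$, \emph{semi-induced} if no $v_i$ with $i$ odd is adjacent to any of $v_{i+2},\dots,v_\ell$. Induced paths are semi-induced. So is every chain, in $\Gnew$: for odd $i$, the arrival of $v_i$ removes its neighbors from $R$, whereas $v_{i+2},\dots,v_\ell$ are still in $R$ afterwards. For a path or node set $L$ in a graph $H$, let $b_H(L)$ be the number of nodes outside $L$ that have a neighbor in $L$.

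\begin{lem}\label{lem:count}
For every finite graph $H$, node $v$ of $H$, and $z\in(0,1)$,
\[
\sum_L (z/12)^{|L|-1}e^{-z\,b_H(L)/2}\le1,
\]
where $L$ ranges over the semi-induced paths of $H$ that start at $v$, and $|L|$ is the number of nodes.
\end{lem}
\begin{proof}
We use the percolation argument for counting lattice animals (see~\cite{Kesten}). Keep $v$, and keep every other node independently with probability $\theta=1-e^{-z/2}\ge z/4$. A connected set $Y\ni v$ is the component of $v$ with probability $\theta^{|Y|-1}(1-\theta)^{b_H(Y)}$. Therefore
\[
\sum_{Y\ni v\text{ connected}}(z/4)^{|Y|-1}e^{-z\,b_H(Y)/2}\le1 .
\]
It remains to show that at most $3^{|Y|-1}$ semi-induced paths from $v$ have node set $Y$. Label each node other than $v$ as \emph{last} if it ends the path, and otherwise as \emph{odd} or \emph{even} according to its position. We show that the labels determine the path.

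Suppose that $v_1,\dots,v_i$ are known, and let $Z$ be the set of remaining nodes, with $|Z|\ge2$. If $i$ is odd, then $v_{i+1}$ is the only neighbor of $v_i$ in $Z$. If $i$ is even, then $v_{i+1}$ is labeled odd and has exactly one neighbor in $Z$. Every other node of $Z$ labeled odd has both its predecessor and its successor in $Z$. In both cases $v_{i+1}$ is determined.
\end{proof}

We now define the patterns. Below, $L=(v_1,\dots,v_\ell)$ is a semi-induced path in $\Gnew$ with $\ell\ge2$.

A \emph{waiting pattern} is a pair $(P,L)$, where $P=(w_1,\dots,w_m)$ is an induced path in $G$ with $m\ge1$, and $w_m=v_1$ is the only node common to $P$ and $L$. It is \emph{live} at time $z$ if
\[
w_1\in U_z,\qquad w_2,\dots,w_m\in F_z,\qquad v_1,\dots,v_\ell\in R_z .
\]
Its \emph{head} is $w_1$, its \emph{size} is $s=m+\ell-1$, and its \emph{weight} is $\varphi=(\gamma z)^s$.

A \emph{running pattern} is a pair $(L,p)$ with $1\le p<\ell$. It is \emph{live} at time $z$ if:
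\begin{itemize}
\item $v_1,\dots,v_p$ have arrived in this order, $v_1\in S$, and $v_{p+1},\dots,v_\ell$ have not arrived;
\item for odd $i\le p$, the nodes $v_i$ and $v_{i+1}$ were in $R$ just before $v_i$ arrived;
\item for odd $i>p$, the nodes $v_i$ and $v_{i+1}$ (if it exists) are in $R_z$.
\end{itemize}
Its head is $v_{p+1}$, its size is $s=\ell-p$, and its weight is $\varphi=(\gamma z)^s\exp\big(p+g(y(v_1))-g(z)\big)$.

Every pattern has one \emph{successor}. For $(P,L)$ with $m\ge2$, it is obtained by dropping $w_1$ from $P$. For $m=1$ it is $(L,1)$. The successor of $(L,p)$ is $(L,p+1)$, where $(L,\ell)$ stands for $L$ as a completed chain. If the head arrives at time $z$, then the weight of the successor is at most $e/(\gamma z)=\lambda/z$ times that of the pattern.

\begin{claim}\label{claim:birth}
If a pattern becomes live, or a chain is completed, at the arrival of $w$, then it is the successor of a pattern with head $w$ that was live just before.
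\end{claim}
\begin{proof}
The sets $F$ and $R$ only shrink. So a waiting pattern $(P,L)$ becomes live only when $w_1$ moves from $F$ to $U$. Then $w$ was in $U$ and is adjacent to $w_1$. It is not adjacent to $w_2,\dots,w_m$, since they remain free. It is not on $P$ or $L$, whose nodes have not arrived. Hence $((w,w_1,\dots,w_m),L)$ was live.

For the same reason, $(L,p)$ becomes live, or is completed, only at the arrival of $v_p$. If $p\ge2$, its conditions imply those of $(L,p-1)$ just before that arrival. If $p=1$, they imply that $v_1$ was in $U$ and all of $L$ was in $R$, so $((v_1),L)$ was live.
\end{proof}

Write $H_z=\Gnew[R_z]$. We give each live pattern a number $\kappa\ge0$. For a waiting pattern, let
\[
\kappa=\tfrac12\big(b_{G[F_z\cup\{w_1\}]}(P)+b_{H_z}(L)\big).
\]
For a running pattern, let $p^+$ be the least odd integer greater than $p$. Let $\kappa=\frac12b_{H_z}((v_{p^+},\dots,v_\ell))$ if $p^+\le\ell$, and $\kappa=0$ otherwise.

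In all cases, there are at least $\kappa$ nodes whose arrival makes the pattern cease to be live. Indeed, an arriving free neighbor of $P$ discards a node of $P$ from $F\cup U$, and an arriving node of $R$ removes its $\Gnew$-neighbors from $R$. For a waiting pattern we use that the larger of the two boundaries is at least their average.

Let $\Psi_0$ and $\Psi_1$ be the total weights of the live waiting and the live running patterns, respectively.

\begin{claim}\label{claim:sums}
At every time $z$, summing over live patterns,
\[
\sum_{\text{waiting}}\varphi\, e^{s-z\kappa}\le z|U_z|
\qquad\text{and}\qquad
\sum_{\text{running}}\varphi\, e^{s-z\kappa}\le e^2\,\Psi_1 .
\]
\end{claim}
\begin{proof}
For a waiting pattern, $\varphi e^s=(z/12)\cdot(z/12)^{m-1}(z/12)^{\ell-1}$. Fix $w_1\in U_z$. For each $P$, sum over $L$ using Lemma~\ref{lem:count} in $H_z$. Then sum over $P$ using the same lemma in $G[F_z\cup\{w_1\}]$. The result is at most $z/12$, which gives the first inequality.

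Define the \emph{stem} of a live running pattern by cutting $L$ after position $\min\{p^+,\ell\}$. The stem is itself a live running pattern, of size at most $2$. Fix a stem, of weight $\varphi_0$. If it ends before position $p^+$, it is the only pattern with that stem, and it contributes at most $e^2\varphi_0$. Otherwise, a pattern with that stem is determined by $L'=(v_{p^+},\dots,v_\ell)$, which is a semi-induced path in $H_z$ with a given first node. For this pattern,
\[
\varphi\,e^{s-z\kappa}\le e^2\varphi_0\,(z/12)^{|L'|-1}e^{-z\,b_{H_z}(L')/2}.
\]
By Lemma~\ref{lem:count}, these terms sum to at most $e^2\varphi_0$. Summing over the stems gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
Measure time by $\tau=\ln\frac z{1-z}\in\mathbb R$, and put $q=dz/d\tau=z(1-z)$. Primes and drifts now refer to $\tau$. Each remaining node arrives at rate $z$, and
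\[
(\ln z)'\le1,\qquad |q'|\le q,\qquad g'=K+\mu q .
\]
Consider a live pattern. Between arrivals its weight has derivative at most $s\varphi$ if it is waiting, and at most $(s-g')\varphi$ if it is running. Its weight is lost at rate at least $z\kappa$. Its head arrives at rate $z$, so the creation of its successor contributes at most $\lambda\varphi$ to the drift. By Claim~\ref{claim:birth}, nothing else creates weight. Since $\xi\le e^\xi$ for all real $\xi$,
\[
s+\lambda-z\kappa\le-2+e^{\lambda+2}e^{s-z\kappa}.
\]
Claim~\ref{claim:sums} and $K\ge e^{\lambda+4}$ now bound the drift of $\Psi_0$ by $-2\Psi_0+Kz|U_z|$. They bound the drift of $\Psi_1$ by $\lambda\Psi_0+(K-2-g')\Psi_1$, where the first term accounts for successors of waiting patterns. Let $\psi_i=\E[\Psi_i]$. By Lemma~\ref{lem:mass},
\begin{equation}\label{eq:ode}
\psi_0'\le K|A|q-2\psi_0,\qquad\qquad \psi_1'\le\lambda\psi_0-(2+\mu q)\psi_1 .
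\end{equation}

There are finitely many patterns, and a live one has weight at most $e^{|V|}z$. Hence $\psi_0$ and $\psi_1$ tend to $0$ as $\tau\to-\infty$. A function that tends to $0$ at $-\infty$, and is nonincreasing wherever it is positive, is never positive. We use this twice.

First, $f=\psi_0-K|A|q$ satisfies $f'\le-2f$, by~\eqref{eq:ode} and $q'\ge-q$. Therefore $\psi_0\le K|A|q$.

Second, let $h=\lambda K|A|\sqrt{q/\mu}$. Then $h'\ge-h$, and $1+\mu q\ge\sqrt{\mu q}$ gives $(1+\mu q)h\ge\lambda K|A|q\ge\lambda\psi_0$. So $f=\psi_1-h$ satisfies $f'\le-(2+\mu q)f$, and therefore $\psi_1\le h$.

Finally, every chain is the successor of a live running pattern. So the total weight of the completed chains has drift at most $\lambda\Psi_1$, and its final expectation is at most
\[
\lambda\int_{-\infty}^\infty h\,d\tau=\frac{\lambda^2K|A|}{\sqrt\mu}\int_0^1\frac{dz}{\sqrt{z(1-z)}}=\frac{C_0|A|}{\sqrt\mu}.\qedhere
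\]
\end{proof}

\section{A Linear Broadcast Implementation}\label{sec:alg}

We now give the algorithm. Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:adjust}, \ref{lem:rounds} and~\ref{lem:broadcasts}.

The state of a node is \IN{} or \OUT{}, and this is also its output. Initially the surviving nodes of $\Mold$ are \IN{} and all other nodes are \OUT. Let
\[
J=\Mold\cup\{v\in\Vnew\setminus\Vold \mid v\text{ has no earlier neighbor in }\Mold\}.
\]
The set $J$ is fixed throughout the repair. It may contain deleted nodes, and it need not be independent.

The repair runs in stages $j=0,1,2,\dots$, with parameters
\[
x_j=\frac1{1+e^{2^j}},\qquad g_j(z)=K\ln\frac z{1-z}+2^jz,\qquad T_j=(2K+3)2^j .
\]
A node $u\in\Vnew$ is \emph{awake} in stage $j$ if $x_j<y(u)<1-x_j$, and it is then awake in all later stages too. Its \emph{release round} is
\[
a_j(u)=1+\lfloor g_j(y(u))-g_j(x_j)\rfloor .
\]
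This is nondecreasing in $y(u)$ and at most $1+(2K+1)2^j$, so $T_j-a_j(u)\ge2^j$. An awake node is \emph{vetoed} in stage $j$ if it has a neighbor in $J$ of rank at most $x_j$. Neighbors are taken in $G$, so a veto may come from a deleted node or across a deleted edge.

\begin{algorithm}[h]
\caption{Repairing the MIS after a batch}\label{alg:repair}
\textbf{Setup} (three rounds):
\begin{enumerate}
\item Inserted nodes and endpoints of inserted edges broadcast their ranks and states. Newly created nodes also ask for replies.
\item Each node that was asked broadcasts its rank and state.
\item Each inserted node broadcasts whether it belongs to $J$.
\end{enumerate}
\textbf{Stage $j=0,1,2,\dots$} ($T_j$ rounds). In each round $r\ge a_j(u)$ of the stage, an awake node $u$ does:
\begin{enumerate}
\item If $u$ is not vetoed and none of its earlier $\Gnew$-neighbors was \IN{} after the previous round, set the state to \IN. Otherwise, set it to \OUT.
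\item Broadcast the state if it has changed.
\end{enumerate}
\end{algorithm}

After the setup, every node knows the ranks of its current and former neighbors, and which of them are in $J$. So it can evaluate the rule of any stage.

No global announcement of the batch is needed. Every message carries the number of rounds since the batch, so a node knows the schedule once it notices a change or hears a message. Until then, its neighborhood and the states in it are as in $\Gold$, and it can be vetoed only by an earlier neighbor in $\Mold$. The rule would thus keep its state in every stage, and it may remain idle.

Nodes also need not detect the end of the repair, after which the rule causes no action. A node discards the data of a batch when it notices a new change, or hears a message whose round number indicates a later batch.

\subsection{The Targets of the Stages}

Let $W_z$ be the set of nodes of $\Vnew$ that have not arrived by time $z$ and have no arrived neighbor in $J$. An awake node is vetoed in stage $j$ exactly when it is outside $W_{x_j}$. The \emph{target} of stage $j$ is
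\[
M_j=\Gr(W_{x_j}).
\]
Call a node \emph{eligible} while it has not arrived and has no arrived neighbor in $\Mold$. Here adjacency is in $\Gold$ for a node of $\Vold$, and in $\Gnew$ for an inserted node. A node is in $J$ exactly when it is eligible just before it arrives. All nodes of $W_z$ are eligible. Hence an arriving node of $W$ is in $J$, and it removes all of its neighbors from $W$.

It follows that each stage $j$ has an elimination process, defined as follows. For $z\le x_j$, let $R_z=W_z$. For $z>x_j$, let $R_z$ consist of the nodes of $W_{x_j}$ that have not arrived and have no arrived $\Gnew$-neighbor in $M_j$. Let $\omega_j(u)$ be the total weight, with $g=g_j$, of the chains of this process that end at $u$. Theorem~\ref{thm:chains} gives
\begin{equation}\label{eq:omega}
\E\Big[\sum_u\omega_j(u)\Big]\le C_0|A|\,2^{-j/2}.
\end{equation}

The next lemma is the reason for the vetoes.

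\begin{lem}\label{lem:targets}
Let $N$ be the number of pairs $(u,j)$ with $j\ge1$, $y(u)>x_{j-1}$ and $u\in M_{j-1}\triangle M_j$. Then $\E[N]\le3|A|$.
\end{lem}
\begin{proof}
We follow $\Gr(W_z)$ as $z$ increases. Suppose that $w$ arrives at time $z$. If $w\in W_{z-}$, let $Z_w$ be $W_{z-}$ without $w$ and its $\Gnew$-neighbors. Otherwise let $Z_w=W_{z-}$. In both cases
\[
\Gr(W_{z-})\setminus\{w\}=\Gr(Z_w)\qquad\text{and}\qquad W_z\subseteq Z_w .
\]
Put $B_w=Z_w\setminus W_z$. For a pair $(u,j)$ counted by $N$, some $w\ne u$ with $y(w)\in(x_j,x_{j-1}]$ satisfies $u\in\Gr(Z_w)\triangle\Gr(W_{y(w)})$. The history up to the arrival of $w$ determines both $Z_w$ and $W_{y(w)}$, and leaves the order of the remaining nodes uniform. So~\eqref{eq:stable} gives $\E[N]\le\E[\sum_w|B_w|]$.

The sets $B_w$ are disjoint, so together they contain at most $|A|$ nodes of $A$. To count their other nodes, call a node \emph{suspect} while it is eligible and is either in $A$ or outside $W$. The times at which a node is suspect form an interval. If $w$ is suspect just before it arrives, let $n_w$ be the number of its neighbors in $W\setminus A$ at that moment. Otherwise let $n_w=0$.

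Suppose that $v\in B_w\setminus A$. Then $w\in J$, and $v$ is a neighbor of $w$ in $W_{z-}$. If $w$ were in $W_{z-}$, the edge $vw$ would belong to $\Gnew$, contradicting $v\in Z_w$. So $w$ was suspect, and we conclude that $|B_w\setminus A|\le n_w$.

Suppose that $w$ is suspect at time $z$ and has $d$ neighbors in $W_z\setminus A$. Then $n_w$ accrues at expected rate $d/(1-z)$. Any of these $d$ neighbors joins $\Mold$ if it arrives now, and this makes $w$ ineligible. So $w$ ceases to be suspect at rate at least $d/(1-z)$. This can happen only once, and hence
\[
\E[n_w]\le\Pr[w\text{ is ever suspect}].
\]
A node outside $A$ starts in $W$, and becomes suspect only by leaving $W$ while remaining eligible. This requires the arrival of a neighbor $w\in J\setminus\Mold$. Such a $w$ is an eligible node of $A$, so the node is counted in $n_w$. The expected number of nodes outside $A$ that are ever suspect is therefore at most $\sum_{w\in A}\E[n_w]\le|A|$. Consequently $\sum_{w\in V}\E[n_w]\le2|A|$, and the lemma follows.
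\end{proof}

\subsection{Adjustments and Rounds}

For the analysis, we also consider the \emph{prolonged} stage $j$, in which its rule continues to be applied after round $T_j$. An awake node is \emph{wrong at round $r$} if its state after round $r$ of the stage disagrees with its membership in $M_j$. Round $0$ denotes the start of the stage.

\begin{lem}\label{lem:adjust}
For both the coarse and the fine process, a node of $\Vnew\setminus S$ never changes its state and is never wrong, even in a prolonged stage. In particular, the expected number of adjustments is at most $k$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:outside}(b,c) gives $I\subseteq J\subseteq I\cup S$. By part (a), a node of $I$ is thus never vetoed, and all of its earlier neighbors are outside $I\cup S$. By part (b), a node of $\Vnew$ outside $I\cup S$ has an earlier $\Gnew$-neighbor in $I$. By induction on the rounds, starting from part (c), nodes of the first kind are always \IN{} and nodes of the second kind are always \OUT.

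We compare this with $M_j$ by induction on the rank. An awake node of $I$ is in $W_{x_j}$ and has no earlier neighbor in $M_j$, so it is in $M_j$. An awake node outside $I\cup S$ has an earlier $\Gnew$-neighbor in $I$, which either vetoes it or belongs to $M_j$. So it is not in $M_j$.

The last assertion follows from Lemma~\ref{lem:mass} for the fine process.
\end{proof}

\begin{lem}\label{lem:trace}
Suppose that $u$ is wrong at a round $r\ge a_j(u)$ of the prolonged stage $j$. Then one of the following holds.
\begin{enumerate}
\item[(i)] $\omega_j(u)\ge e^{r-a_j(u)}$.
\item[(ii)] $r=a_j(u)$, $u\in M_j$, and an earlier $\Gnew$-neighbor of $u$ is \IN{} at round $0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $v$ be wrong at a round $r'\ge a_j(v)$. We find an earlier awake $\Gnew$-neighbor $v'$ of $v$ that is wrong at round $r'-1$.

If $v\in M_j$, then $v$ is \OUT{} although it is not vetoed. So an earlier $\Gnew$-neighbor $v'$ was \IN{} after round $r'-1$, and $v'\notin M_j$. If $y(v')\le x_j$, then $v'$ has never been awake, so it is in $\Mold$ and vetoes $v$, which is impossible. Hence $v'$ is awake and wrong.

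If $v\notin M_j$, then $v$ is \IN, so $v\in W_{x_j}$. Let $v'$ be its earliest $\Gnew$-neighbor in $M_j$. Then $v'$ is earlier than $v$, is awake, and was \OUT{} after round $r'-1$. Note that in this case both $v$ and $v'$ are in $R$ just before $v'$ arrives.

Starting from $u$, repeat this step until reaching a node that is wrong before its release round. This gives a path $u_0,\dots,u_h=u$ with increasing ranks, where $h\ge1$ and $u_0$ is wrong at round $r-h<a_j(u_0)$. Its nodes are alternately in and out of $M_j$. Drop $u_0$ if $u_0\notin M_j$, and call the remaining path $(v_1,\dots,v_\ell)$. Since $\ell\ge h$ and $a_j(v_1)\ge a_j(u_0)$,
\begin{equation}\label{eq:length}
\ell\ge r-a_j(v_1)+1 .
\end{equation}

If $\ell=1$, then $u=v_1\in M_j$, and~\eqref{eq:length} forces $r=a_j(u)$. Moreover, $u_0$ was \IN{} before its release round, and hence at round $0$. This is case (ii).

If $\ell\ge2$, the path is a chain. Indeed, $v_1\in S$ by Lemma~\ref{lem:adjust}, the nodes in odd positions belong to $M_j$, and those in even positions were treated in the second case above. By~\eqref{eq:length},
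\[
\ell\ \ge\ \big(r-a_j(u)\big)+\big(a_j(u)-a_j(v_1)+1\big)\ \ge\ r-a_j(u)+g_j(y(u))-g_j(y(v_1)).
\]
So the chain has weight at least $e^{r-a_j(u)}$, which is case (i).
\end{proof}

\begin{lem}\label{lem:rounds}
With probability at least $1-(C_0+4)|A|e^{-2^j}$, the set of \IN{} nodes after stage $j$ is $\Mnew$ and no state changes afterwards. Consequently, Algorithm~\ref{alg:repair} ends with $\Mnew$ almost surely, and part~2 of Theorem~\ref{thm:main} holds.
\end{lem}
\begin{proof}
Consider the event that all ranks in $A\cup S$ lie in $(x_j,1-x_j)$ and that $\sum_u\omega_j(u)<e^{2^j}$. By Lemma~\ref{lem:mass}, the first condition fails with probability at most $4x_j|A|\le4|A|e^{-2^j}$. By~\eqref{eq:omega} and Markov's inequality, the second fails with probability at most $C_0|A|e^{-2^j}$. Assume that both hold.

No node of rank at most $x_j$ is in $A$. Hence $J$, $\Mold$ and $\Mnew$ agree on these nodes, and $W_{x_j}$ is exactly the set that the greedy algorithm on $\Gnew$ has left at time $x_j$. So $M_j$ agrees with $\Mnew$ on the awake nodes. Since $T_j-a_j(u)\ge2^j$, Lemma~\ref{lem:trace} shows that no awake node is wrong at round $T_j$. The other nodes are outside $S$, so their states agree with $\Mnew$ by Lemmas~\ref{lem:outside} and~\ref{lem:adjust}. In every later stage, a veto can only come from an earlier $\Gnew$-neighbor in $\Mnew$, so the rule changes no state.

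Let $\Lambda=4K+6$. Including the setup, stage $j$ ends within $\Lambda2^j$ rounds. For $t\ge\Lambda$, the largest $j$ with $\Lambda2^j\le t$ gives
\[
\Pr[T>t]\le2(C_0+4)\,k\,e^{-t/(2\Lambda)} .
\]
For $t<\Lambda$ the right side exceeds $1$. Integrating the minimum of this bound and $1$ gives $\E[T]=O(\log(k+1))$.
\end{proof}

\begin{corollary}\label{cor:decay}
For every graph and every fixed batch of $k$ changes, the probability that $\Mold\triangle\Mnew$ contains a node at distance more than $t$ from $A$ in $G$ is at most $Cke^{-ct}$.
\end{corollary}
\begin{proof}
A node that notices a change is within distance $1$ of $A$, and any other node acts only after hearing a message. By induction, a node that broadcasts in round $r$ of the repair is within distance $r$ of $A$. Every node of $(\Mold\triangle\Mnew)\setminus A$ changes its state and broadcasts. So the event implies $T>t$.
\end{proof}

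\subsection{Broadcasts}

\begin{lem}\label{lem:broadcasts}
Algorithm~\ref{alg:repair} makes $O(k)+D$ broadcasts in expectation.
\end{lem}
\begin{proof}
The setup uses at most $2|A|+D$ broadcasts. Every later broadcast is a change of state.

Call an awake node $u$ \emph{unsettled} in stage $j$ if it is wrong at round $0$, or if $u\in M_j$ and an earlier $\Gnew$-neighbor of $u$ is \IN{} at round $0$. By Lemmas~\ref{lem:outside} and~\ref{lem:adjust}, unsettled nodes belong to $S$.

If $u$ changes its state in round $r$, it is wrong at round $r-1$ or at round $r$. So its number of changes in stage $j$ is at most twice the number of rounds $r\ge a_j(u)$ at which it is wrong, plus one if it is wrong at round $0$. Case (i) of Lemma~\ref{lem:trace} applies to no round if $\omega_j(u)<1$, and to at most $1+\ln\omega_j(u)\le\omega_j(u)$ rounds otherwise. Case (ii) applies to at most one round, and only if $u$ is unsettled. Hence the number of changes of $u$ in stage $j$ is at most
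\[
2\omega_j(u)+3\cdot\mathbf 1[u\text{ is unsettled in stage }j].
\]

There are three kinds of pairs $(u,j)$ in which $u$ is unsettled in stage $j$.
\begin{itemize}
\item Stage $j$ is the first in which $u$ is awake. There are at most $|S|$ such pairs.
\item The node $u$ is awake in stage $j-1$, and $u\in M_{j-1}\triangle M_j$. There are at most $N$ such pairs.
\item The node $u$ is awake in stage $j-1$, and the two targets agree on it. If $u$ is wrong at round $0$ of stage $j$, it is wrong at round $T_{j-1}$ of stage $j-1$. Otherwise, $u\in M_{j-1}$ and an earlier $\Gnew$-neighbor is \IN{} after that round, so $u$ is wrong at round $T_{j-1}+1$ of the prolonged stage $j-1$. Both rounds exceed $a_{j-1}(u)$, so Lemma~\ref{lem:trace} gives $\omega_{j-1}(u)\ge1$.
\end{itemize}
The total number of changes is therefore at most $5\sum_{j,u}\omega_j(u)+3|S|+3N$. By~\eqref{eq:omega} and Lemmas~\ref{lem:mass} and~\ref{lem:targets}, its expectation is at most
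\[
\Big(5C_0\sum_{j\ge0}2^{-j/2}+12\Big)|A|=O(k).\qedhere
\]
\end{proof}

\section{Discussion}

Apart from introducing newly created nodes to their neighbors, the cost of repairing the random greedy MIS depends only on the number of changes. Several questions remain.

The term $D$ lets a new node learn the states of all of its neighbors, which keeps later repairs cheap. We do not know whether it can be reduced in the worst case without making later deletions more expensive.

Our schedule relies on synchronous rounds and on a quiet period after each batch. It would be interesting to obtain $O(k)$ broadcasts without either assumption.

Finally, we have made no attempt to optimize the constants. The layered example shows that the rate $c$ in Corollary~\ref{cor:decay} cannot exceed $\ln4$, and the best rate is open.

\end{document}
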